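\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[english]{babel}
\usepackage{float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Tm}{\mathbf{T}}
\begin{document}
\begin{center}
  \Large
  \textbf{Optimal designs for two-level main effects models\\
  under bounds on a weighted sum of the factors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  We study main effects models on the part of the $2^K$ factorial
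  where a weighted sum of the factor levels lies between two bounds.
  Freise, Holling and Schwabe found the $D$-optimal designs when all
  coefficients of the sum are equal. We allow arbitrary positive
  coefficients and determine the optimal value of the $D$-criterion up
  to a shift of the bounds by a fixed multiple of the largest
  coefficient. This order of accuracy is best possible. For narrow
  margins optimal designs concentrate near the bounds, and for wide
  margins the information of the full factorial is retained. For
  symmetric bounds the results hold for all of Kiefer's criteria, and
  a fully efficient design is given in closed form.
\end{abstract}

\section{Introduction}
In rule-based testing an item is composed by switching each of $K$
rules on or off, and a calibration experiment serves to estimate what
each rule contributes to the difficulty. Very easy and very hard items
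are of little use in such an experiment. For this reason \citet{FHS}
admit only items with at least $L$ and at most $U$ active rules. Their
main result is a dichotomy. If $(K-2L)(2U-K)<K$, a $D$-optimal design
uses only items with exactly $L$ or exactly $U$ active rules.
Otherwise some design is as efficient as the full factorial.

Counting treats all rules alike, and the proofs depend on the
resulting invariance under permutations. Here each rule has its own
load $a_j>0$, and the restriction is $\ell\leq\sum_j a_jx_j\leq u$ for
the levels $x_j=\pm1$. In general this region has no symmetries, and
no design point attains either bound.

We show that the dichotomy nevertheless holds for all loads, with the
threshold $-\ell u=\sum_j a_j^2$, and we find the optimal determinant
on both sides of the threshold. The statements are exact up to a shift
of the bounds by at most $11\max_j a_j$, whatever the number of rules,
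and a shift of this order cannot be avoided. The result for wide
margins extends to factors with more than two levels.

Section~\ref{sec:rules} explains the restriction, and
Section~\ref{sec:model} fixes the notation. In
Section~\ref{sec:structure} we bound the determinant and describe a
family of attainable information matrices. The main results follow in
Section~\ref{sec:main}. All proofs and a tabulated design are collected
in the appendices.

The closest work besides \citet{FHS} is that of \citet{FS}, who treat
two-factor interactions for equal loads and symmetric bounds.
Algorithms for $D$-optimal designs with linear constraints on each run
are given by \citet{Pillai}. A fully efficient design is a
distribution of pairwise independent symmetric signs. Tight tail
bounds for unweighted sums of pairwise independent binary variables
are obtained in \citet{RN}, and \citet{AH} study which random subsets
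of the cube carry a pairwise independent distribution. Like the latter
authors we use duality with quadratic polynomials. Other borrowed
ideas are credited where they occur.

\section{Rules of unequal difficulty}
\label{sec:rules}
Suppose that arithmetic items are built from four simple and four
demanding operations, and that a demanding operation takes about twice
as long as a simple one. An item with the four demanding operations
then takes twice as long as one with the four simple operations,
although both have four active rules. To keep items within a given
range of working time, one has to bound a weighted count with loads
$1,1,1,1,2,2,2,2$.

Loads may also be costs, or difficulties estimated in a pilot study,
in which case they will usually all be different. We regard them as
known. They determine which items may be presented and impose no
condition on the unknown parameters.

\section{Model, Information and Design Region}
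\label{sec:model}
Let $K\geq2$ and $p=K+1$. An item is a point $\bm{x}\in\{-1,+1\}^K$,
where $x_j=+1$ indicates that rule $j$ is active. Observations are
uncorrelated, have equal variance and have mean
$\bm{f}(\bm{x})^\top\bm{\beta}$, where
$\bm{f}(\bm{x})=(1,\bm{x}^\top)^\top$. For positive loads
$\bm{a}=(a_1,\ldots,a_K)^\top$ put
\[
  s(\bm{x})=\bm{a}^\top\bm{x}\,,\qquad b=\max_j a_j\,,\qquad
  \|\bm{a}\|^2=\sum_{j=1}^K a_j^2\,.
\]
For real bounds $\ell\leq u$ the design region is
\[
  \X(\ell,u)=\{\bm{x}\in\{-1,+1\}^K\,|\,\ell\leq s(\bm{x})\leq u\}\,.
\]
The setting of \citet{FHS}, which we call the \emph{counting case}, is
$a_1=\dots=a_K=1$, $\ell=2L-K$ and $u=2U-K$ with integers
$0\leq L<U\leq K$.

An approximate design $\xi$ is a probability distribution on the
design points, and its information matrix is
$\M(\xi)=\E_\xi(\bm{f}\bm{f}^\top)$. We write
\[
  D(\ell,u)=\max\{\det\M(\xi)\,|\,\xi\text{ is a design on }\X(\ell,u)\}\,,
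\]
with $D(\ell,u)=0$ for an empty region. The diagonal of $\M(\xi)$
consists of ones. Hence $\det\M(\xi)\leq1$, with equality only for
$\M(\xi)=\I_p$, the information matrix of the full factorial. Such a
design is called fully efficient, and $D(\ell,u)^{1/p}$ is the best
efficiency available on the region.

Kiefer's criteria are $\Phi_q(\M)=(p^{-1}\tr\M^q)^{1/q}$ for $q<1$,
extended by continuity to $q=0$, to $q=-\infty$ and to singular
matrices. The values $q=0,-1,-\infty$ give $D$-, $A$- and
$E$-optimality.

\section{Structure of the Information Matrix}
\label{sec:structure}
Without invariance the problem cannot be reduced to weights on a few
orbits. We classify designs by their mean
$\bm{\mu}=\E_\xi(\bm{x})$ instead. Call $\bm{\mu}\in(-1,1)^K$
\emph{feasible} if $\ell\leq\bm{a}^\top\bm{\mu}\leq u$, and put
\[
  v_j=a_j^2(1-\mu_j^2)\,,\qquad V(\bm{\mu})=\sum_{j=1}^K v_j\,,\qquad
  W(\bm{\mu})=(\bm{a}^\top\bm{\mu}-\ell)(u-\bm{a}^\top\bm{\mu})\,.
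\]
Thus $V$ is the variance of $s$ for uncorrelated factors, and $W$ is
the largest variance compatible with the bounds \citep{BD}. If
$\mathbf{R}(\xi)$ is the correlation matrix of $\bm{x}$, then
\begin{equation}
  \label{eq:det}
  \det\M(\xi)=\det\mathbf{R}(\xi)\prod_{j=1}^K(1-\mu_j^2)\,.
\end{equation}
The cost of reducing the variance of $s$ is measured by
\[
  \varphi(\rho)=\rho\left(\frac{K-\rho}{K-1}\right)^{K-1}
  \quad\text{for }0\leq\rho\leq1\,,\qquad
  \varphi(\rho)=1\quad\text{for }\rho\geq1\,,
\]
which is strictly increasing on $[0,1]$.

\begin{lemma}
  \label{lem:upper}
  Let $\xi$ be a design on $\X(\ell,u)$ with regular information
  matrix, and let $\tau^2=\Var_\xi(s)$. Then its mean $\bm{\mu}$ is
  feasible, $\tau^2\leq W(\bm{\mu})$ and
  $\det\mathbf{R}(\xi)\leq\varphi(\tau^2/V(\bm{\mu}))$.
\end{lemma}

The main work lies in a converse, in which the first and second
moments are prescribed exactly and the bounds are nearly respected at
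every support point.

\begin{lemma}
  \label{lem:realise}
  Let $\bm{\mu}$ be feasible and $\tau^2\leq W(\bm{\mu})$. Assume that
  $\tau^2=V(\bm{\mu})$ or $40b^2\leq\tau^2<V(\bm{\mu})$. Then there is
  a design with mean $\bm{\mu}$ and
  \[
    \Cov(a_ix_i,a_jx_j)=-\kappa v_iv_j\quad\text{for }i\neq j\,,\qquad
    \kappa=\frac{V(\bm{\mu})-\tau^2}{\sum_{i\neq j}v_iv_j}\,,
  \]
  whose support points all satisfy $\ell-4b<s(\bm{x})<u+4b$.
\end{lemma}

Sums over $i\neq j$ run over ordered pairs. Covariances of this
product form are familiar from survey sampling, where they appear as
approximations for rejective sampling \citep{Hajek}.

\section{Optimal Designs for Narrow and Wide Margins}
\label{sec:main}
The two lemmas lead to the benchmark
\[
  B(\ell,u)=\sup_{\bm{\mu}\text{ feasible}}G(\bm{\mu})\,,\qquad
  G(\bm{\mu})=\varphi\left(\frac{W(\bm{\mu})}{V(\bm{\mu})}\right)
  \prod_{j=1}^K(1-\mu_j^2)\,,
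\]
where $B(\ell,u)=0$ if no mean is feasible, in particular if $\ell>u$.
It involves an elementary function of $K$ variables and does not refer
to the design points.

\begin{theorem}
  \label{thm:main}
  For all positive loads and all bounds,
  \begin{equation}
    \label{eq:main}
    B(\ell+11b,u-11b)\leq D(\ell,u)\leq B(\ell,u)\,.
  \end{equation}
  If $0<D(\ell,u)<1$, then every $D$-optimal design $\xi^*$ on
  $\X(\ell,u)$ concentrates near the two bounds, in the sense that
  \begin{equation}
    \label{eq:conc}
    \E_{\xi^*}\min\{s(\bm{x})-\ell,\,u-s(\bm{x})\}\leq22b\,.
  \end{equation}
\end{theorem}

The two-orbit designs of \citet[Theorem~1]{FHS} are recovered from the
upper bound. In the counting case we have
$G\leq(V/K)^K\varphi(W/V)$, and the right-hand side is non-decreasing
in $V$. Hence only means $\bm{\mu}=m\bm{1}$ need to be considered,
where $\bm{1}$ is the vector of ones. If $(K-2L)(2U-K)<K$, any $m$
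with $W>V$ is non-zero and is improved by moving it towards zero. For
$W\leq V$, the value $G(m\bm{1})$ is the determinant of the invariant
design with mean $m\bm{1}$ on the items with $L$ or $U$ active rules.
The best of these designs is therefore optimal.

We can also compare $D$ and $B$ at the same bounds.

\begin{corollary}
  \label{cor:eff}
  Let $u-\ell>22b$, let $\bm{\mu}$ maximise $G$, and assume
  $V(\bm{\mu})>22b^2$. Then
  \[
    \left(1-\frac{22b}{u-\ell}\right)^{2/p}
    \left(1-\frac{22b^2}{V(\bm{\mu})}\right)B(\ell,u)^{1/p}
    \leq D(\ell,u)^{1/p}\leq B(\ell,u)^{1/p}\,.
  \]
\end{corollary}

A maximiser exists whenever $B>0$, and it satisfies
$V(\bm{\mu})\geq KB^{1/K}\min_j a_j^2$. So $B^{1/p}$ gives the optimal
efficiency with relative error $O(1/K)$, provided that
$u-\ell\geq23b$ and that $\min_j a_j/b$ and $B^{1/p}$ stay away from
zero.

For symmetric bounds the benchmark has a closed form, all of Kiefer's
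criteria are covered, and \eqref{eq:conc} can be replaced by a
statement on every support point.

\begin{theorem}
  \label{thm:symnarrow}
  Let $0<u<\|\bm{a}\|$, $\rho=u^2/\|\bm{a}\|^2$, and define the
  $p\times p$ matrix
  \[
    \M_\rho=\diag\left(1,\rho,\frac{K-\rho}{K-1},\ldots,
    \frac{K-\rho}{K-1}\right).
  \]
  \begin{enumerate}
  \item[(a)] Every design $\xi$ on $\X(-u,u)$ satisfies
    $\Phi_q(\M(\xi))\leq\Phi_q(\M_\rho)$ for all $q\in[-\infty,1)$. On
    $\X(-u-11b,u+11b)$ there is one design which satisfies the reverse
    inequality for all these $q$ simultaneously.
  \item[(b)] If $-\infty<q<1$ and $\xi^*$ is $\Phi_q$-optimal on
    $\X(-u,u)$ with regular information matrix, then
    $|s(\bm{x})|>u-2b$ at every support point of $\xi^*$.
  \end{enumerate}
\end{theorem}

In the counting case $s$ moves in steps of $2b=2$, so (b) leaves
exactly the items with $L$ or $U$ active rules.

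We turn to wide margins, where a smaller shift suffices.

\begin{theorem}
  \label{thm:wide}
  A fully efficient design on $\X(\ell,u)$ can exist only if
  \begin{equation}
    \label{eq:wide}
    -\ell u\geq\|\bm{a}\|^2\,.
  \end{equation}
  Conversely, if \eqref{eq:wide} holds, there is a fully efficient
  design whose support points all satisfy $\ell-4b<s(\bm{x})<u+4b$.
\end{theorem}

In the counting case \eqref{eq:wide} is the condition
$(K-2L)(2U-K)\geq K$ of \citet[Theorem~2]{FHS}.

For symmetric bounds a design can be written down. Put
$H(\bm{x})=\|\bm{a}\|^2-s(\bm{x})^2$ and divide the cube into the two
parts $\{H>0\}$ and $\{H\leq0\}$. Two points are neighbours,
$\bm{x}\sim\bm{x}'$, if they differ in exactly one factor. Let
$\mathcal{N}(\bm{x})$ be the set of those neighbours of $\bm{x}$ which
lie in the other part.

\begin{theorem}
  \label{thm:symwide}
  The design with weights
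  \begin{equation}
    \label{eq:explicit}
    \xi(\bm{x})\;\propto\sum_{\bm{x}'\in\mathcal{N}(\bm{x})}|H(\bm{x}')|
  \end{equation}
  is fully efficient, and
  $\|\bm{a}\|-2b\leq|s(\bm{x})|<\|\bm{a}\|+2b$ on its support.
\end{theorem}

Table~\ref{tab:example} shows this design for the loads of
Section~\ref{sec:rules}. In the symmetric counting case with
$u\geq\sqrt K$, the strict inequality and parity give $|s|\leq u$, so
that the exact threshold of \citet{FHS} is recovered.

The upper limit $\|\bm{a}\|+2b$ is sharp. Take unit loads and
$K=n^2+2$, and fix $c<2$. All values of $s$ have the parity of $n$.
For large $n$ the restriction $|s|\leq\sqrt K+c$ therefore implies
$s^2\leq n^2<K$, which excludes a fully efficient design. Since
$B(-\sqrt K,\sqrt K)=1$, the same example shows that neither the
constant $11$ in \eqref{eq:main} nor the constant $4$ in
Theorem~\ref{thm:wide} can be replaced by a number below $2$.

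Finally, let factor $j$ have any finite number of levels, with a given
marginal design $\xi_j$ and a real load function $g_j$. Call a design
\emph{pairwise independent} if its two-factor marginals are
$\xi_i\otimes\xi_j$. In every additive model such a design has the
same information matrix as the product design
$\xi_1\otimes\dots\otimes\xi_K$.

\begin{corollary}
  \label{cor:multi}
  Let $b>0$ satisfy $\max g_j-\min g_j\leq2b$ for all $j$, and let $m$
  and $V$ be the mean and variance of $s=\sum_j g_j(x_j)$ under the
  product design. A pairwise independent design with
  $\ell\leq s\leq u$ can exist only if $(m-\ell)(u-m)\geq V$. If this
  inequality holds, there is one with $\ell-6b<s<u+6b$.
\end{corollary}

\section{Concluding Remarks}
The fully efficient designs on a given region form a polytope defined
by $1+K(K+1)/2$ linear equations with integer coefficients. Hence the
design in Theorem~\ref{thm:wide} can be chosen with rational weights
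and at most that many support points. After replication it is an
orthogonal array of strength two with restricted weighted row sums. We
do not claim that its number of runs is small.

Apart from \eqref{eq:explicit}, our proofs establish existence and do
not give formulas for the design weights. They place the best constant
in \eqref{eq:main} between $2$ and $11$ and that in
Theorem~\ref{thm:wide} between $2$ and $4$. The exact values remain
open, as does the treatment of criteria other than $D$ under narrow
asymmetric bounds with unequal loads.

\section*{Appendix A: Proofs}
\begin{proof}[Proof of Lemma~\ref{lem:upper}]
  By regularity no factor is constant, so $\bm{\mu}$ is feasible.
  Further,
  \begin{equation}
    \label{eq:BD}
    W(\bm{\mu})-\tau^2=\E_\xi\big((s-\ell)(u-s)\big)\geq0\,.
  \end{equation}
  Write $\mathbf{R}(\xi)$ in an orthonormal basis whose first vector
  has the entries $\sqrt{v_j/V}$. The first diagonal entry is
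  $\rho=\tau^2/V$, and the others add up to $K-\rho$. By Hadamard's
  inequality and the inequality of arithmetic and geometric means,
  $\det\mathbf{R}(\xi)\leq\rho\,((K-\rho)/(K-1))^{K-1}\leq1$.
\end{proof}

The proof of Lemma~\ref{lem:realise} needs four auxiliary results.
They are stated on a box $\Y=\prod_j[0,h_j]$ with $0<h_j\leq1$, in any
dimension. For $\bm{y}\in\Y$ let
\[
  S(\bm{y})=\sum_j y_j\,,\qquad v_j(\bm{y})=y_j(h_j-y_j)\,,\qquad
  V(\bm{y})=\sum_j v_j(\bm{y})\,.
\]
The letters $v_j$ and $V$ are reused because these are the quantities
of Section~\ref{sec:structure} on another scale. A coordinate is
\emph{fractional} if $0<y_j<h_j$, and a \emph{vertex} is a point
without fractional coordinates. The unit vectors are $\bm{e}_j$, and
$\Cm[\bm{d}]$ stands for $\bm{d}^\top\Cm\bm{d}$.

Let $\mathcal{Q}$ be the span of $1$, the $y_j$ and the $y_iy_j$ with
$i\neq j$. The quadratic part of $Q\in\mathcal{Q}$ is $\Cm[\bm{y}]$
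for a symmetric matrix $\Cm$ with zero diagonal. As $Q$ is affine in
each variable, any fractional coordinate can be rounded to one of
$0$ and $h_j$ without decreasing $Q$. The separation theorem gives the
following principle.
\begin{itemize}
\item[(S)] A linear functional $\Lambda$ on $\mathcal{Q}$ is the
  expectation under a distribution on a given set of vertices if, for
  each $Q\in\mathcal{Q}$, this set contains a point $\bm{y}$ with
  $Q(\bm{y})\geq\Lambda(Q)$.
\end{itemize}

The procedure in the first auxiliary lemma adapts the sampling method
of \citet{Brewer}, in the splitting form of \citet{DT}, to unequal
$h_j$.

\begin{lemma}
  \label{lem:edge}
  For $\bm{\zeta}\in\Y$ there is a random point $\bm{Z}\in\Y$ with
  finitely many values and mean $\bm{\zeta}$, such that
  $S(\bm{Z})=S(\bm{\zeta})$, at most one coordinate of $\bm{Z}$ is
  fractional, and for all vectors $\bm{r}$
  \[
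    \Var(\bm{r}^\top\bm{Z})\leq\Psi(\bm{\zeta})
    :=\min_{c}\sum_{j:\,0<\zeta_j<h_j}\zeta_j(r_j-c)^2\,.
  \]
\end{lemma}
\begin{proof}
  We use induction on the number of fractional coordinates. If there
  is at most one, take $\bm{Z}=\bm{\zeta}$. Otherwise keep the
  non-fractional coordinates fixed and drop them from the notation.
  Put $m=\sum_j\zeta_j$ and
  \[
    \delta_i=\min\left\{1,\frac{h_i-\zeta_i}{m-\zeta_i}\right\},\qquad
    \bm{\zeta}^{(i)}=(1-\delta_i)\bm{\zeta}+\delta_im\bm{e}_i\,.
  \]
  The point $\bm{\zeta}^{(i)}$ lies in the box, has sum $m$ and has
  fewer fractional coordinates. In particular
  $\delta_im\leq h_i\leq1$. Moreover
  $\Psi(\bm{\zeta}^{(i)})\leq(1-\delta_i)\Psi(\bm{\zeta})$. Indeed,
  for $\delta_i=1$ both sides vanish, and otherwise coordinate $i$
  becomes $h_i$ while the others are multiplied by $1-\delta_i$.

  Choose $i$ with probability $w_i=\omega\zeta_i/(m\delta_i)$, where
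  $\omega$ is the normalising constant, and apply the induction
  hypothesis to $\bm{\zeta}^{(i)}$. Then $\sum_i w_i\delta_i=\omega$
  and $\sum_i w_i\bm{\zeta}^{(i)}=\bm{\zeta}$. The minimum in
  $\Psi(\bm{\zeta})$ is attained at $c=\bm{r}^\top\bm{\zeta}/m$, and
  $\bm{r}^\top(\bm{\zeta}^{(i)}-\bm{\zeta})=\delta_im(r_i-c)$. Hence
  \[
    \Var(\bm{r}^\top\bm{Z})
    \leq\sum_i w_i\big(\delta_i^2m^2(r_i-c)^2
      +(1-\delta_i)\Psi(\bm{\zeta})\big)
    \leq\omega\Psi(\bm{\zeta})+(1-\omega)\Psi(\bm{\zeta})\,.\qedhere
  \]
\end{proof}

The next lemma deals with a single bound.

\begin{lemma}
  \label{lem:one}
  For $\bm{y}^0\in\Y$ and $Q\in\mathcal{Q}$ there is a vertex
  $\bm{y}^*$ with $Q(\bm{y}^*)\geq Q(\bm{y}^0)$ and
  $S(\bm{y}^*)>S(\bm{y}^0)-2$. The same holds with the last condition
  replaced by $S(\bm{y}^*)<S(\bm{y}^0)+2$.
\end{lemma}
\begin{proof}
  The second claim follows from the first by the reflection
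  $\bm{y}\mapsto\bm{h}-\bm{y}$. For the first, let $\bm{y}$ maximise
  $Q$ on the part of $\Y$ where $S\geq S(\bm{y}^0)$. It suffices to
  prove the claim with $\bm{y}$ in place of $\bm{y}^0$. Keep the
  non-fractional coordinates of $\bm{y}$ fixed and drop them from the
  notation. If now $\sum_j y_j\leq1$, round the coordinates one after
  another. So assume $\sum_j y_j>1$.

  The point $\bm{y}$ is a local maximum in all directions orthogonal
  to $\bm{1}$. Therefore
  \[
    Q(\bm{y}+\bm{d})=Q(\bm{y})-\lambda\bm{1}^\top\bm{d}+\Cm[\bm{d}]
  \]
  for some real $\lambda$ and all $\bm{d}$, and $\Cm[\bm{d}]\leq0$
  whenever $\bm{1}^\top\bm{d}=0$. Choose $\eta>0$ such that the
  numbers $\pi_j=\min\{y_j,\eta(h_j-y_j)\}$ add up to one, and put
  $\theta=\Cm[\bm{\pi}]$. The point $\bm{y}+\bm{\pi}/\eta$ lies in the
  box and has a larger sum than $\bm{y}$. By maximality
  $\lambda\geq\theta/\eta$, and so
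  \begin{equation}
    \label{eq:gain}
    Q(\bm{y}-\bm{\pi})=Q(\bm{y})+\lambda+\theta
    \geq Q(\bm{y})+(1+1/\eta)\theta\,.
  \end{equation}

  We show that this gain covers the cost of rounding. The matrix
  $\Pm=\I-\bm{\pi}\bm{1}^\top$ is a projection onto the vectors with
  sum zero. Thus $\bm{\Gamma}=-\Pm^\top\Cm\Pm$ is non-negative
  definite. Since $C_{jj}=0$, we have
  $\Gamma_{jj}=2(\Cm\bm{\pi})_j-\theta$ and
  $\sum_j\pi_j\Gamma_{jj}=\theta$. Apply Lemma~\ref{lem:edge} to
  $\bm{\zeta}=\bm{h}-\bm{y}+\bm{\pi}$. If $\zeta_j$ is fractional,
  then $\pi_j<y_j$, so that $\zeta_j=(1+1/\eta)\pi_j$. Consequently
  $\Cov(\bm{Z})\leq(1+1/\eta)\diag(\bm{\pi})$ in the Loewner order. As
  $\bm{Z}-\bm{\zeta}$ has sum zero, \eqref{eq:gain} yields
  \[
    \E\,Q(\bm{h}-\bm{Z})
    =Q(\bm{y}-\bm{\pi})-\tr\big(\bm{\Gamma}\Cov(\bm{Z})\big)
    \geq Q(\bm{y})\,.
  \]
  Some value of $\bm{h}-\bm{Z}$ therefore satisfies
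  $Q\geq Q(\bm{y})$. It has sum $S(\bm{y})-1$ and at most one
  fractional coordinate. Rounding that coordinate without decreasing
  $Q$ lowers the sum by less than one.
\end{proof}

Two bounds can be reduced to this case.

\begin{lemma}
  \label{lem:two}
  Let $\ell\leq u$ and
  $\Delta(\bm{y})=(S(\bm{y})-\ell)(u-S(\bm{y}))-V(\bm{y})$. If
  $\bm{y}^0\in\Y$ and $\Delta(\bm{y}^0)\geq0$, then for every
  $Q\in\mathcal{Q}$ there is a vertex $\bm{y}^*$ with
  $Q(\bm{y}^*)\geq Q(\bm{y}^0)$ and $\ell-2<S(\bm{y}^*)<u+2$.
\end{lemma}
\begin{proof}
  The squares cancel in $\Delta$, so $\Delta\in\mathcal{Q}$. On $\Y$
  the inequality $\Delta\geq0$ implies $\ell\leq S\leq u$. For
  $\varepsilon>0$ let $\bm{y}$ maximise
  $Q_\varepsilon=Q+\varepsilon\|\cdot\|^2$ on the part of $\Y$ where
  $\Delta\geq0$. We will find a vertex in the required range with
  $Q(\bm{y}^*)\geq Q(\bm{y})$. Since there are finitely many vertices,
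  the lemma then follows by letting $\varepsilon\to0$.

  If $\bm{y}$ is a vertex, we are done. Otherwise only the set $J$ of
  its fractional coordinates will be varied. Let
  $\bm{g}\in\mathbb{R}^J$ be the gradient of $\Delta$ at $\bm{y}$. In
  each variable $Q_\varepsilon$ is strictly convex and $\Delta$ is
  affine. Maximality thus forces $\Delta(\bm{y})=0$ and $g_j\neq0$ for
  all $j\in J$. By the first and second order Lagrange conditions
  there is a real $\lambda$ such that
  $\tilde Q=Q_\varepsilon+\lambda\Delta$ satisfies
  \begin{equation}
    \label{eq:lagr}
    \tilde Q(\bm{y}+\bm{d})-\tilde Q(\bm{y})
    =\varepsilon\|\bm{d}\|^2+\tilde{\Cm}[\bm{d}]\,,\qquad
    \bm{d}\in\mathbb{R}^J,
  \end{equation}
  where $\tilde{\Cm}$ is symmetric with zero diagonal and the
  right-hand side is non-positive for $\bm{g}^\top\bm{d}=0$. The
  choice $\bm{d}=\bm{e}_i/g_i-\bm{e}_j/g_j$ shows that
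  $\tilde C_{ij}>0$ whenever $i\neq j$ and $g_ig_j>0$.

  Let $J_+=\{j\in J\,|\,g_j>0\}$ and $J_-=J\setminus J_+$. Suppose
  $J_+$ is not empty, and put
  $\bm{d}=\sum_{j\in J_+}(h_j-y_j)\bm{e}_j$. By \eqref{eq:lagr} we have
  $\tilde Q(\bm{y}+t\bm{d})>\tilde Q(\bm{y})$ for $0<t\leq1$. Hence
  $\Delta(\bm{y}+t\bm{d})\neq0$ for these $t$, as a zero would
  contradict the maximality of $\bm{y}$. Because
  $\bm{g}^\top\bm{d}>0$, it follows that $\Delta(\bm{y}+\bm{d})>0$.
  The same reasoning applies to
  $\bm{d}=-\sum_{j\in J_-}y_j\bm{e}_j$. We obtain
  \[
    \sum_{j\in J_+}(h_j-y_j)\leq u-S(\bm{y})
    \quad\text{and}\quad
    \sum_{j\in J_-}y_j\leq S(\bm{y})-\ell\,,
  \]
  which also holds when one of the sets is empty.

  Apply the first claim of Lemma~\ref{lem:one} to the coordinates in
  $J_+$, with the others fixed. This changes the sum by an amount in
  $(-2,u-S(\bm{y})]$. Then apply the second claim to the coordinates
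  in $J_-$, which changes the sum by an amount in
  $[\ell-S(\bm{y}),2)$. Neither step decreases $Q$, and the resulting
  vertex is in the required range.
\end{proof}

The last auxiliary lemma reduces negative covariances of product form
to the uncorrelated case.

\begin{lemma}
  \label{lem:narrow}
  Let $\tau^2\geq10$, and let $Q\in\mathcal{Q}$ have quadratic part
  $\Cm[\bm{y}]$. For $\bm{y}\in\Y$ with $V(\bm{y})\geq\tau^2$ put
  \[
    \kappa(\bm{y})=\frac{V(\bm{y})-\tau^2}
    {\sum_{i\neq j}v_i(\bm{y})v_j(\bm{y})}\,,\qquad
    F(\bm{y})=Q(\bm{y})-\kappa(\bm{y})\,\Cm[\bm{v}(\bm{y})]\,.
  \]
  For each such point $\bm{y}^0$ there is $\bm{y}\in\Y$ with
  $S(\bm{y})=S(\bm{y}^0)$, $V(\bm{y})=\tau^2$ and
  $Q(\bm{y})\geq F(\bm{y}^0)$.
\end{lemma}
\begin{proof}
  For $\varepsilon>0$ let $\bm{y}$ maximise
  $F+\varepsilon\|\cdot\|^2$ on the part of $\Y$ where $S=S(\bm{y}^0)$
  and $V\geq\tau^2$. We show that $V(\bm{y})=\tau^2$. Then
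  $F(\bm{y})=Q(\bm{y})$, and the lemma follows by compactness as
  $\varepsilon\to0$.

  Suppose that $V(\bm{y})>\tau^2$. Restrict all vectors and matrices
  to the fractional coordinates of $\bm{y}$. There are more than $40$
  of them, since $v_j\leq1/4$. Let $A(\bm{d})$ be the coefficient of
  $\theta^2$ in the Taylor expansion of $F(\bm{y}+\theta\bm{d})$. By
  maximality
  \begin{equation}
    \label{eq:concave}
    A(\bm{d})\leq-\varepsilon\|\bm{d}\|^2
    \qquad\text{whenever }\bm{1}^\top\bm{d}=0\,.
  \end{equation}
  Adding $\sum_{i\neq j}y_iy_j$ to $Q$ changes $F$ by
  $S^2-\sum_j h_jy_j+\tau^2$, which is affine when $S$ is fixed. So we
  may add a multiple of this polynomial without affecting
  \eqref{eq:concave}, and we assume from now on that $\Cm[\bm{v}]=0$
  at $\bm{y}$.

  \emph{The second derivative.} Put
  \[
    \bar v=\frac1V\sum_j v_j^2\,,\qquad
    \gamma=\kappa V=\frac{V-\tau^2}{V-\bar v}\in(0,1)\,,
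  \]
  and let a prime denote the derivative at $\bm{y}$ in direction
  $\bm{d}$. At $\bm{y}$ define
  \[
    \Tm=\diag(h_j-2y_j)\,,\quad \bm{\pi}=\bm{v}/V\,,\quad
    \Pm=\I-\bm{\pi}\bm{1}^\top,\quad \bm{c}=-2\Cm\bm{\pi}\,.
  \]
  Then $|T_{jj}|\leq1$, $\bm{\pi}^\top\bm{c}=0$, and for every vector
  $\bm{r}$
  \begin{equation}
    \label{eq:proj}
    \Cm[\Pm\bm{r}]=\Cm[\bm{r}]+(\bm{1}^\top\bm{r})(\bm{c}^\top\bm{r})\,.
  \end{equation}
  From
  $v_j(\bm{y}+\theta\bm{d})=v_j+\theta(\Tm\bm{d})_j-\theta^2d_j^2$ and
  $\Cm[\bm{v}]=0$ we get
  \[
    A(\bm{d})=\Cm[\bm{d}]-\kappa\,\Cm[\Tm\bm{d}]
    -\kappa V\sum_j c_jd_j^2+\kappa'V\,\bm{c}^\top\Tm\bm{d}\,.
  \]
  Apply \eqref{eq:proj} to $\bm{r}=\Tm\bm{d}$ and note that
  $\bm{1}^\top\Tm\bm{d}=V'$. This gives
  \begin{equation}
    \label{eq:tele}
    A(\bm{d})=\Cm[\bm{d}]-\Cm[\sqrt\kappa\,\Pm\Tm\bm{d}]-R(\bm{d})\,,
    \qquad
    R(\bm{d})=\gamma\sum_j c_jd_j^2-\gamma'\,\bm{c}^\top\Tm\bm{d}\,,
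  \end{equation}
  where $R$ is a quadratic form in $\bm{d}$.

  \emph{A bound for $R$.} Choose $i$ with $c_i=\max_j c_j$. Since
  $\bm{\pi}^\top\bm{c}=0$, we have $c_i\geq0$ and
  $\sum_j\pi_j|c_j|\leq2c_i$. Let $|\bm{d}|\leq\bm{e}_i+\bm{\pi}$
  entrywise. Using $\pi_j\leq1/(4V)$ we find
  \[
    \sum_j|d_j|\leq2\,,\qquad \|\bm{d}\|^2\leq1+\frac3{4V}\,,\qquad
    |\bm{c}^\top\Tm\bm{d}|\leq3c_i\,.
  \]
  Also $|V'|\leq2$, and
  $\bar v'=V^{-1}\sum_j(2v_j-\bar v)(\Tm\bm{d})_j$ satisfies
  $|\bar v'|\leq1/V$. From $\bar v\leq1/4$ and $V>\tau^2\geq10$ it
  follows that
  \[
    1-\gamma=\frac{\tau^2-\bar v}{V-\bar v}\geq\frac{39}{4V}
    \quad\text{and}\quad
    |\gamma'|=\frac{|(1-\gamma)V'+\gamma\bar v'|}{V-\bar v}
    \leq\frac{3(1-\gamma)}{V}\,.
  \]
  As $\kappa=\gamma/V$, these estimates yield
  \begin{equation}
    \label{eq:rest}
    \begin{split}
      R(\bm{d})
      &\leq c_i\left(\gamma+\frac{3\gamma}{4V}+\frac{9(1-\gamma)}V\right)\\
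      &\leq c_i\left(\gamma+\frac{39}{4V}-9\kappa\right)
      \leq c_i(1-9\kappa)\,.
    \end{split}
  \end{equation}

  \emph{The contradiction.} Let
  $\bm{d}_0=\Pm\bm{e}_i=\bm{e}_i-\bm{\pi}\neq\bm{0}$ and
  $\bm{d}_{n+1}=\sqrt\kappa\,\Pm\Tm\bm{d}_n$. All these vectors have
  sum zero, and $\Cm[\bm{d}_0]=c_i$ by \eqref{eq:proj}. The inequality
  $|\bm{d}|\leq\bm{e}_i+\bm{\pi}$ implies
  $|\Pm\Tm\bm{d}|\leq\bm{e}_i+3\bm{\pi}$. Hence
  $|\bm{d}_n|\leq(9\kappa)^{n/2}(\bm{e}_i+\bm{\pi})$, where
  $0<9\kappa<9/10$. By \eqref{eq:tele} and \eqref{eq:rest},
  \[
    \sum_{n=0}^{N-1}A(\bm{d}_n)
    \geq c_i-\Cm[\bm{d}_N]-c_i(1-9\kappa)\sum_{n=0}^{N-1}(9\kappa)^n
    \geq-\Cm[\bm{d}_N]\,.
  \]
  The right-hand side tends to zero as $N\to\infty$. By
  \eqref{eq:concave} the left-hand side is at most
  $-\varepsilon\|\bm{d}_0\|^2<0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realise}]
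  Substitute $h_j=a_j/b$ and $y_j=h_j(1+x_j)/2$. Then
  $S=(s+\sum_j a_j)/(2b)$, and we transform the bounds in the same
  way. The mean $\bm{\mu}$ becomes a point $\bm{y}^0\in\Y$, and $v_j$,
  $V$, $W$ and $\tau^2$ are divided by $4b^2$. On the new scale the
  required moments define the functional
  \[
    \Lambda(Q)=Q(\bm{y}^0)-\kappa\,\Cm[\bm{v}(\bm{y}^0)]\,.
  \]
  For every $Q\in\mathcal{Q}$ there is $\bm{y}\in\Y$ with
  $S(\bm{y})=S(\bm{y}^0)$, $V(\bm{y})=\tau^2$ and
  $Q(\bm{y})\geq\Lambda(Q)$. If $\tau^2=V(\bm{y}^0)$, take
  $\bm{y}=\bm{y}^0$. Otherwise $\tau^2\geq10$, and
  Lemma~\ref{lem:narrow} applies. Now $\Delta(\bm{y})=W-\tau^2\geq0$,
  so Lemma~\ref{lem:two} provides a vertex with $Q\geq\Lambda(Q)$
  which violates the bounds by less than $2$. This is $4b$ on the
  original scale, and (S) completes the proof.
\end{proof}

We return to the notation of the main text. For $-\infty<q<1$ let
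$\chi_q$ be the convex function on $(0,\infty)$ with
$\chi_q''(\lambda)=\lambda^{q-2}$ and $\chi_q(1)=\chi_q'(1)=0$, that
is,
\[
  \chi_q(\lambda)=\frac{\lambda^q-1-q(\lambda-1)}{q(q-1)}
  \quad(q\neq0)\,,\qquad
  \chi_0(\lambda)=\lambda-1-\log\lambda\,.
\]
Let $\chi_q(0)\in(0,\infty]$ be its limit at zero. On matrices with
trace $p$ the criterion $\Phi_q(\M)$ is a decreasing function of
$\tr\chi_q(\M)$. The binomial series of $(1-t)^{q-2}$ shows that
$\chi_q(1-t)=\sum_{k\geq2}\alpha_kt^k$ for $|t|<1$, with all
$\alpha_k>0$.

\begin{lemma}
  \label{lem:spectral}
  Let $\bm{\mu}$ be feasible and
  $\rho=\min\{1,W(\bm{\mu})/V(\bm{\mu})\}$. There is a design $\xi$ on
  $\X(\ell-11b,u+11b)$ with mean $\bm{\mu}$ such that
  $\tr\chi_q(\mathbf{R}(\xi))\leq\chi_q(\rho)$ for all
  $-\infty<q<1$.
\end{lemma}
\begin{proof}
  Put $\tau^2=\min\{V,W+40b^2\}$. Moving both bounds outwards by $7b$
  raises $W$ by at least $49b^2$. Lemma~\ref{lem:realise}, applied to
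  the wider bounds, gives a design on $\X(\ell-11b,u+11b)$ with
  $\mathbf{R}(\xi)=\I_K-\mathbf{N}$, where $N_{jj}=0$ and
  $N_{ij}=\kappa\sqrt{v_iv_j}$ for $i\neq j$.

  If $\tau^2=V$, then $\mathbf{N}=\mathbf{0}$ and the claim holds.
  Otherwise let $\gamma=\kappa V$ and $\bar v=\sum_j v_j^2/V\leq b^2$.
  Then
  \[
    1-\gamma=\frac{W+40b^2-\bar v}{V-\bar v}>\frac WV=\rho\,.
  \]
  The entries of $\mathbf{N}$ are non-negative and do not exceed those
  of the rank one matrix $(\kappa\sqrt{v_iv_j})_{i,j}$, whose trace is
  $\gamma$. Hence $0\leq\tr\mathbf{N}^k\leq\gamma^k$ for all $k\geq1$,
  and the spectral radius of $\mathbf{N}$ is at most $\gamma<1$. Since
  $\chi_q$ decreases on $[0,1]$,
  \[
    \tr\chi_q(\I_K-\mathbf{N})=\sum_{k\geq2}\alpha_k\tr\mathbf{N}^k
    \leq\chi_q(1-\gamma)\leq\chi_q(\rho)\,.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The upper bound follows from \eqref{eq:det} and
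  Lemma~\ref{lem:upper}. For $q=0$, Lemma~\ref{lem:spectral} states
  that $\det\mathbf{R}(\xi)\geq\rho e^{1-\rho}$, and
  \[
    \rho e^{1-\rho}\geq\rho\left(1+\frac{1-\rho}{K-1}\right)^{K-1}
    =\varphi(\rho)\,.
  \]
  Thus $D(\ell-11b,u+11b)\geq B(\ell,u)$ for all bounds, which is the
  lower bound in \eqref{eq:main}.

  Now let $0<D(\ell,u)<1$, and let $\xi^*$ be $D$-optimal with mean
  $\bm{\mu}$ and $\tau^2=\Var_{\xi^*}(s)$. We claim that
  \begin{equation}
    \label{eq:gap}
    W(\bm{\mu})-\tau^2\leq11b\,(u-\ell)\,.
  \end{equation}
  Suppose not. The two factors of $W(\bm{\mu})$ have sum $u-\ell$, so
  both exceed $11b$. Hence $\bm{\mu}$ is feasible for the bounds
  $\ell+11b$ and $u-11b$. Let $W_1$ and $G_1$ be the functions
  belonging to these bounds. Then
  $W_1(\bm{\mu})=W(\bm{\mu})-11b(u-\ell)+121b^2>\tau^2$.

  If $\tau^2<V(\bm{\mu})$, Lemma~\ref{lem:upper} and the strict
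  monotonicity of $\varphi$ give $G_1(\bm{\mu})>D(\ell,u)$. If
  $\tau^2\geq V(\bm{\mu})$, then $W_1>V$ near $\bm{\mu}$, and for
  $t<1$ close to one
  \[
    G_1(t\bm{\mu})=\prod_j(1-t^2\mu_j^2)>D(\ell,u)\,.
  \]
  Here the inequality follows from \eqref{eq:det} if
  $\bm{\mu}\neq\bm{0}$, and from $D(\ell,u)<1$ if $\bm{\mu}=\bm{0}$.
  Both cases contradict \eqref{eq:main}, so \eqref{eq:gap} holds.
  Finally, \eqref{eq:conc} follows from \eqref{eq:BD}, \eqref{eq:gap}
  and the inequality
  $(s-\ell)(u-s)\geq\frac12(u-\ell)\min\{s-\ell,u-s\}$ on $[\ell,u]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
  Put $t=1-22b/(u-\ell)$ and $\varepsilon=22b^2/V(\bm{\mu})<1$. The
  increasing affine map of $[\ell,u]$ onto $[\ell+11b,u-11b]$ has
  slope $t$. It moves $\bm{a}^\top\bm{\mu}$ by an amount
  $\theta V(\bm{\mu})$ with $|\theta|\leq11b/V(\bm{\mu})$. This shift
  is realised by $\tilde\mu_j=\mu_j+\theta a_j(1-\mu_j^2)$, for which
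  \begin{align*}
    1-\tilde\mu_j&=(1-\mu_j)\big(1-\theta a_j(1+\mu_j)\big)\,,\\
    1+\tilde\mu_j&=(1+\mu_j)\big(1+\theta a_j(1-\mu_j)\big)\,.
  \end{align*}
  One of the two last factors lies in $[1-\varepsilon,1]$ and the
  other in $[1,1+\varepsilon]$. So $\tilde{\bm{\mu}}$ is feasible for
  the narrower bounds, and
  $(1-\tilde\mu_j^2)/(1-\mu_j^2)\in[1-\varepsilon,1+\varepsilon]$. In
  the notation of the previous proof,
  $W_1(\tilde{\bm{\mu}})=t^2W(\bm{\mu})$. As $\varphi(\rho)/\rho$ is
  non-increasing,
  \[
    D(\ell,u)\geq G_1(\tilde{\bm{\mu}})
    \geq\frac{t^2(1-\varepsilon)^K}{1+\varepsilon}\,G(\bm{\mu})
    \geq t^2(1-\varepsilon)^pB(\ell,u)\,.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:symnarrow}]
  (a) By continuity it suffices to consider finite $q$. Write
  $\M(\xi)$ in an orthonormal basis starting with
  $(1,\bm{0}^\top)^\top$ and $(0,\bm{a}^\top)^\top/\|\bm{a}\|$. The
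  first two diagonal entries are $1$ and
  $r=\E_\xi(s^2)/\|\bm{a}\|^2\leq\rho$, and the others add up to
  $K-r$. By Jensen's inequality,
  \[
    \tr\chi_q(\M(\xi))
    \geq\chi_q(r)+(K-1)\chi_q\left(\frac{K-r}{K-1}\right)
    \geq\tr\chi_q(\M_\rho)\,,
  \]
  because both terms decrease in $r\in[0,1]$. Conversely,
  Lemma~\ref{lem:spectral} with $\bm{\mu}=\bm{0}$ gives one design on
  the wider region with
  $\tr\chi_q(\M(\xi))\leq\chi_q(\rho)\leq\tr\chi_q(\M_\rho)$ for all
  $q$.

  (b) A product $g$ of $k$ distinct coordinates satisfies
  \begin{equation}
    \label{eq:eigen}
    \sum_{\bm{x}'\sim\bm{x}}g(\bm{x}')=(K-2k)g(\bm{x})
  \end{equation}
  and $g(-\bm{x})=(-1)^kg(\bm{x})$. Checking $k=0,1,2$ shows that
  every polynomial $\psi$ of degree at most two, with average
  $\bar\psi$ over the whole cube, satisfies
  \begin{equation}
    \label{eq:fold}
    \psi(-\bm{x})+\sum_{\bm{x}'\sim\bm{x}}\psi(\bm{x}')
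    =(K-3)\psi(\bm{x})+4\bar\psi\,.
  \end{equation}
  Let $\M=\M(\xi^*)$ and $\psi=\bm{f}^\top\M^{q-1}\bm{f}-\tr\M^q$. By
  the equivalence theorem \citep{Kiefer,Pukelsheim}, $\psi\leq0$ on
  $\X(-u,u)$ and $\psi=0$ on the support of $\xi^*$.

  Suppose that $|s(\bm{x})|\leq u-2b$ at a support point. Then
  $-\bm{x}$ and all neighbours of $\bm{x}$ belong to the region, and
  \eqref{eq:fold} gives $\bar\psi\leq0$. The eigenvalues $\lambda_i$
  of $\M$ add up to $p$, so
  \[
    \bar\psi=\tr\M^{q-1}-\tr\M^q
    =\sum_{i=1}^p(\lambda_i^{q-1}-1)(1-\lambda_i)\,.
  \]
  Each term is positive unless $\lambda_i=1$. Hence $\M=\I_p$ and
  $\E_{\xi^*}(s^2)=\|\bm{a}\|^2>u^2$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
  A fully efficient design has $\bm{\mu}=\bm{0}$ and
  $\tau^2=\|\bm{a}\|^2$, while $W(\bm{0})=-\ell u$. So
  \eqref{eq:wide} is necessary by Lemma~\ref{lem:upper}. If it holds,
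  then $\bm{\mu}=\bm{0}$ is feasible, and Lemma~\ref{lem:realise}
  applies with $\tau^2=V(\bm{0})$.
\end{proof}

The next proof is Green's formula on the cube. It is modelled on the
argument for common zeros of eigenfunctions of the Laplacian
\citep[see][]{Gichev}. Related eigenvalue arguments on the cube are
used for codes by \citet{FT} and \citet{NS}.

\begin{proof}[Proof of Theorem~\ref{thm:symwide}]
  The function $H=-\sum_{i\neq j}a_ia_jx_ix_j$ has average zero and
  does not vanish identically. So both parts of the cube are
  non-empty, and the right-hand side of \eqref{eq:explicit} is
  positive for some $\bm{x}$. Let $g=x_ix_j$ with $i\neq j$. Both $g$
  and $H$ satisfy \eqref{eq:eigen} with $k=2$, and therefore
  \[
    \sum_{\bm{x}:\,H(\bm{x})>0}\;\sum_{\bm{x}'\sim\bm{x}}
    \big(H(\bm{x})g(\bm{x}')-H(\bm{x}')g(\bm{x})\big)=0\,.
  \]
  The terms with $H(\bm{x}')>0$ cancel in pairs. Each remaining term
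  equals $|H(\bm{x})|g(\bm{x}')+|H(\bm{x}')|g(\bm{x})$, so their sum
  is a positive multiple of $\E_\xi(g)$. Thus $\E_\xi(x_ix_j)=0$. The
  first moments vanish because $\xi(-\bm{x})=\xi(\bm{x})$, and so
  $\M(\xi)=\I_p$. Every support point belongs to a pair of neighbours
  with $|s(\bm{x})|<\|\bm{a}\|\leq|s(\bm{x}')|$, and these two values
  differ by at most $2b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
  Under a pairwise independent design $s$ has mean $m$ and variance
  $V$, so necessity follows as in \eqref{eq:BD}.

  The distributions on the levels of factor $j$ which give $g_j$ the
  same mean as $\xi_j$ form a polytope. Each of its vertices is
  supported on one level or on two levels with different loads. Write
  $\xi_j$ as a mixture of these vertices, with a random label
  $\omega_j$. Suppose that the labels are pairwise independent and
  that, given all labels, the factors are pairwise independent with
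  the distributions indicated by their own labels. Then the resulting
  design is pairwise independent.

  First take independent labels. Given the labels, apply
  Lemma~\ref{lem:one} and (S) to the two-point factors, after
  translation and scaling. This proves the following for arbitrary
  finite marginals: if each summand ranges over an interval of length
  at most $r$, where $r>0$, there is a pairwise independent coupling
  under which the sum always exceeds its mean by less than $2r$.

  Now apply this statement to the labels themselves, with the summands
  $\Var(g_j\,|\,\omega_j)\in[0,b^2]$. Their sum has mean $V$, because
  the conditional means are constant. We obtain pairwise independent
  labels for which always
  \[
    \sum_j\Var(g_j\,|\,\omega_j)<V+2b^2\leq(m-\ell+2b)(u+2b-m)\,.
  \]
  Given these labels, apply Lemma~\ref{lem:two} and (S), with the
  loads and the bounds $\ell-2b$ and $u+2b$ translated and divided by
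  $2b$. This yields conditionally pairwise independent factors with
  $\ell-6b<s<u+6b$.
\end{proof}

\section*{Appendix B: Table}
\begin{table}[H]
\centering
\caption{The fully efficient design of Theorem~\ref{thm:symwide} for
  the loads $1,1,1,1,2,2,2,2$. Here $k_1$ and $k_2$ count the active
  rules with load $1$ and $2$. Each listed point $\bm{x}$ and its
  mirror image $-\bm{x}$ have the same weight.}
\label{tab:example}
\fbox{%
\begin{tabular}{rrrrr}
  $s(\bm{x})$ & $k_1$ & $k_2$ & Points & $2408\,\xi(\bm{x})$\\
  \hline
  2 & 1 & 3 & 16 & 4\\
    & 3 & 2 & 24 & 8\\
  \hline
  4 & 0 & 4 & 1 & 16\\
    & 2 & 3 & 24 & 19\\
    & 4 & 2 & 6 & 22\\
  \hline
  6 & 1 & 4 & 4 & 17\\
    & 3 & 3 & 16 & 15\\
  \hline
  8 & 2 & 4 & 6 & 4\\
    & 4 & 3 & 4 & 3\\
\end{tabular}}
\end{table}

\end{document}
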